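# How Many Sample Moments Replace Trimming in Adaptive Heavy-Tailed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical bandit indices use one or two sample moments, whereas heavy-tailed algorithms inspect individual rewards and trim them. We ask how many sample moments can do the same work. Suppose that rewards have a moment of order $1+\epsilon$ bounded by an unknown $u$, and that the optimal arm is truncated non-positive. We determine the optimal regret of index policies that see only the first $k\ge2$ power sums of each arm. Up to constants depending on $\epsilon$, the factor $\log T$ in the usual gap-dependent bound becomes
$$\log T\cdot\max\Big\{1,\frac{\log T}{k^{2+\epsilon}}\Big\}^{\frac{1-\epsilon}{2\epsilon}}.$$
Thus, for $\epsilon<1$, order $(\log T)^{1/(2+\epsilon)}$ sample moments are necessary and sufficient to replace trimming. One algorithm attains the bound for all $\epsilon$ and $u$. We also determine the optimal regret when the parameters are known. For fixed $k$ and $\epsilon<1$, it is smaller by a factor of order $(\log\log T)^{(1+\epsilon)/(2\epsilon)}$.

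## 1 Introduction

In a stochastic *multi-armed bandit*, a learner pulls one of $K$ arms in each of $T$ rounds. Arm $i$ returns independent rewards with law $\nu_i$ and mean $\mu_i$. Writing $\Delta_i=\max_j\mu_j-\mu_i$ for its gap and $N_i$ for its number of pulls, the regret is
$$R_T=\sum_{i\in[K]}\Delta_i\,\mathbb E[N_i].\tag{1}$$
The *heavy-tailed* model of Bubeck et al. (2013) assumes only that, for some $\epsilon\in(0,1]$,
$$\mathbb E_{X\sim\nu_i}|X|^{1+\epsilon}\le u\qquad\forall i\in[K].\tag{2}$$
Given $\epsilon$ and $u$, their `Robust UCB` has regret of order $H_u\log T$, where $H_u=\sum_{i:\Delta_i>0}(u/\Delta_i)^{1/\epsilon}$.

Genalti et al. (2023, 2024) showed that not knowing the parameters is costly in general. They also showed that the cost essentially vanishes under *truncated non-positivity*, a condition due to Huang et al. (2022). At round $t$, their `AdaR-UCB` trims an arm's rewards at the threshold $M$ solving
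$$\sum_j\min\{X_j^2/M^2,1\}=c\log t.\tag{3}$$
Later work treated symmetric rewards (Tamás et al., 2024) and best-of-both-worlds guarantees (Chen et al., 2025). Genalti and Metelli (2026) found the assumption-free trade-off, and Do and Nguyen (2026) characterized the laws that allow adaptation.

These algorithms trim rewards, skip them, or take medians of blocks. Light-tailed indices need only a running sum and perhaps a sum of squares (Auer et al., 2002; Audibert et al., 2009). Under (2), higher power sums look unpromising, since their expectations need not exist. However, they record how a total is divided among the observations, and they can be accumulated without choosing a scale. This suggests a question.

> *How many sample moments does an index need to do the work of the threshold (3), and what is the regret with fewer?*

We answer with matching upper and lower bounds. Put
$$r=\min\{k^{2+\epsilon},\log T\},\qquad\Lambda=\frac{\log T}{r}.$$
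For $\epsilon<1$, the optimal factor multiplying $H_u$ has the following order.

| Moments kept | Unknown parameters | Known parameters |
|---|---|---|
| any $k\ge2$ | $r\Lambda^{\frac{1+\epsilon}{2\epsilon}}$ | $r\big(\Lambda/\log(e\Lambda)\big)^{\frac{1+\epsilon}{2\epsilon}}$ |
| fixed $k\ge2$ | $(\log T)^{\frac{1+\epsilon}{2\epsilon}}$ | $(\log T/\log\log T)^{\frac{1+\epsilon}{2\epsilon}}$ |
| $k\ge(\log T)^{\frac1{2+\epsilon}}$ | $\log T$ | $\log T$ |

We know of no earlier study of this trade-off. The closest work on summaries is that of Mineiro (2022), who approximates a confidence sequence for non-negative heavy-tailed data using sublinearly many statistics.

Several of our tools have precedents. Our concentration bound uses a theorem of Ming et al. (2026) and adapts their stopping argument. It is classical that $k$ moments resolve a bounded distribution at scale $1/k$ (see Kong and Valiant, 2017). Moving points to match moments is a technique from Chebyshev-type quadrature (see Peled, 2010).

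## 2 Setting

The horizon $T\ge3$ is known. We write $p=1+\epsilon$ and $q=p/\epsilon$, so that $1/p+1/q=1$. The letter $C$ denotes absolute constants, while $c_\epsilon,C_\epsilon,T_\epsilon$ are positive and depend only on $\epsilon$. The two rates in the table are
$$G_{\rm ada}=r\Lambda^{q/2},\qquad G_{\rm kn}=r\Big(\frac{\Lambda}{\log(e\Lambda)}\Big)^{q/2}.$$

**Assumption 1 (Truncated Non-Positivity).** *The reward $X$ of some optimal arm satisfies $\mathbb E[X\mathbb 1_{\{|X|>M\}}]\le0$ for every $M\ge0$.*

This holds for non-positive rewards and for rewards symmetric about zero. For $x\in\mathbb R^n$, let $S_l(x)=\sum_jx_j^l$.

**Definition ($k$-Moment Index Policy).** *Each arm has a measurable index $I_i(n,S_1(x),\dots,S_k(x))\in[-\infty,\infty]$, where $x\in\mathbb R^n$ lists its rewards so far. The policy pulls the arm of largest index, breaking ties toward the smallest label. The functions $I_i$ may depend on $T$, $K$ and any known parameter, but not on the current round.*

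## 3 Lower Bounds on the Regret of Moment Index Policies

We begin with a policy that must serve every $u$. It may know $\epsilon$.

**Theorem 1 (Lower Bound, unknown $u$).** *Let $\epsilon\in(0,1]$, $T\ge T_\epsilon$ and $k\ge2$. For every two-armed $k$-moment index policy, there are $u>0$ and an instance satisfying (2) and Assumption 1 on which*
$$R_T\ge c_\epsilon\,G_{\rm ada}\,H_u.$$

A slightly smaller bound holds when $u$ is fixed in advance.

**Theorem 2 (Lower Bound, known $\epsilon$ and $u$).** *Let $\epsilon\in(0,1)$, $u>0$, $T\ge T_\epsilon$ and $k\ge2$. For every two-armed $k$-moment index policy, there is an instance satisfying (2) and Assumption 1 on which*
$$R_T\ge c_\epsilon\,G_{\rm kn}\,H_u.$$

The hard instances depend on $T$ and $k$. A bad arm produces many small losses, together with symmetric outliers on a lattice. We merge its losses into $J$ larger ones and move the outliers slightly, so that the first $k$ power sums stay exactly the same. A symmetric arm could have produced the new sample by bad luck, so the policy cannot abandon it.

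If $u$ is unknown, the symmetric arm may produce rewards of the new size often. Only their signs need be unlucky, and $J$ can have order $\log T$. If $u$ is known, those rewards must also be rare. Each then costs a further $\log(e\Lambda)$ in log-probability, which explains the difference between the theorems.

## 4 A Fully Adaptive Approach Based on Sample Moments

### 4.1 The Algorithm: `Adaptive Moment UCB`

For $x\in\mathbb R^n$ and $L>0$, define
$$B_k(x;L)=\inf\Big\{LM+\sum_{j=1}^nP(x_j)\Big\}.\tag{4}$$
The infimum is over $M>0$ and polynomials $P$ of degree at most $k$ such that $P(z)\ge M\log\cosh(z/M)$ on $\mathbb R$. This is a convex program in $k+2$ variables, and the data enter only through $n,S_1,\dots,S_k$. Taking $P(z)=z^2/(2M)$ gives
$$B_k(x;L)\le\sqrt{2L\,S_2(x)}.\tag{5}$$

**Algorithm 1: `Adaptive Moment UCB (AdaM-UCB)`**

1. Store each arm's number of pulls and first $k$ power sums.
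2. Give an unpulled arm the index $+\infty$. Give an arm with rewards $x\in\mathbb R^n$ the index $\big(S_1(x)+B_k(x;3\log T)\big)/n$.
3. In each round, pull the arm of largest index and update its sums.

**Theorem 3 (Upper Bound on Regret for `AdaM-UCB`).** *For all $k\ge2$, $\epsilon\in(0,1]$ and $u>0$, on every instance satisfying (2) and Assumption 1,*
$$R_T\le C^q\,G_{\rm ada}\,H_u\qquad\text{and}\qquad R_T\le C\,(G_{\rm ada}K)^{1/q}(uT)^{1/p}.$$

The first bound matches Theorem 1 for every $k$. With $k=\lceil\sqrt{\log T}\rceil$, it recovers the rate of `AdaR-UCB` for all $\epsilon$ at once, without storing rewards or pulling arms twice. The next two results show that the bonus is large enough for optimism and small enough for this rate.

### 4.2 Concentration Inequality for the Sample Mean

**Theorem 4 (Concentration, Uniformly in the Threshold).** *Let $X_1,\dots,X_n$ be i.i.d., integrable and truncated non-positive, with mean $\mu$. For $L>0$, with probability at least $1-(1+L)e^{-L}$,*
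$$n\mu-\sum_jX_j\le\inf_{M>0}\Big\{LM+M\sum_j\log\cosh(X_j/M)\Big\}.$$

The right side is at most $B_k(X;L)$. For symmetric laws, this is Chernoff's bound conditional on the moduli (compare Efron, 1969). Bercu and Touati (2008) give related inequalities for skewed laws at a fixed scale. Uniformity in $M$ lets (4) choose the scale from the same data.

### 4.3 Replacing the Threshold by a Polynomial

**Theorem 5 (Size of the Bonus).** *For all $k\ge2$, $\epsilon\in(0,1]$, $L\ge r$ and $x\in\mathbb R^n$,*
$$B_k(x;L)\le C\,r^{1/q}\sqrt{L/r}\;\|x\|_p.$$

The proof approximates the left side of (3) by a combination of power sums. A polynomial of degree $O(k)$ can vanish at the $k$ largest observations. On the remaining range, it resolves a further factor $k$ in scale. Under a $p$-th moment bound, this corresponds to a factor $k^p$ in the number of observations. Hence $k$ moments do the work of trimming $k^{1+p}=k^{2+\epsilon}$ rewards.

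### 4.4 The Value of Knowing the Parameters

Suppose that $\epsilon<1$ and $u$ are known. Put
$$L=3\log T,\qquad\gamma=\frac{1-\epsilon}4,\qquad L'=\frac{4L}{\gamma\log(e\Lambda)},\qquad M_n=\Big(\frac{un\Lambda^\gamma}{L}\Big)^{1/p},$$
and run Algorithm 1 with the index
$$\big(S_1(x)+B_k(x;L')+2LM_n\big)/n.\tag{6}$$

**Theorem 6 (Upper Bound, known $\epsilon$ and $u$).** *For every $k\ge2$, the index (6) gives $R_T\le C_\epsilon\,G_{\rm kn}\,H_u$ on every instance satisfying (2).*

This matches Theorem 2. For $\epsilon<1$, the price of adaptivity among $k$-moment index policies therefore has order $(\log(e\Lambda))^{q/2}$. It is bounded exactly when $k$ is large enough to give regret of order $H_u\log T$.

## 5 Conclusions

For $\epsilon<1$, replacing the trimming threshold takes order $(\log T)^{1/(2+\epsilon)}$ sample moments, whether or not the tail parameters are known. With fewer moments, truncated non-positivity no longer makes adaptivity free.

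The lower bounds concern indices built from integer power sums. They do not cover round-dependent indices, fractional moments, or policies that clip rewards as they arrive. They also use outliers of both signs, and we leave open whether fewer moments suffice when all rewards are non-positive.

## A Proofs of Theoretical Results

### A.1 A Polynomial Kernel and Exact Moment Matching

For odd $d$, dividing a rescaled Chebyshev polynomial by $z$ gives
$$\Phi_d(z)=\frac{\sin(d\arcsin(z/d))}{z}=\prod_{i=1}^{(d-1)/2}\Big(1-\frac{z^2}{\zeta_i^2}\Big),\qquad\zeta_i=d\sin\frac{i\pi}d\ge2i.$$
Since $|\sin d\theta|\le\min\{1,d|\sin\theta|\}$, we have
$$|\Phi_d(z)|\le\min\{1,1/|z|\}\ \text{ on }[-d,d],\qquad\sum_i\zeta_i^{-2}\le\tfrac12.\tag{7}$$
The second inequality gives $|\Phi_d|\ge1/2$ on the complex unit disc.

Put $A=7k$ and $m_j=\lceil r/j^4\rceil$ for nonzero integers $j$. Call $F\subseteq[A]$ *dense* if $\sum_{j\in[A]\setminus F}j^{-2}\le1/(2A)$. A dense set has at least $A/2$ elements. Write $\pm F=F\cup(-F)$.

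**Lemma 7 (Moment Matching).** *There is an absolute $c_0>0$ with the following property. Let $F$ be dense, let $D>J\ge1$ be integers, and let $b>0$ satisfy*
$$\frac D{Jb}\le\frac14,\qquad\frac{D^2}{Jb^2}\le c_0r.$$
*Then there are reals $(w_j)_{j\in\pm F}$ with $|w_j-j|\le1/(8j^2)$ such that, for every polynomial $P$ of degree at most $k$,*
$$DP(-1)+\sum_{j\in\pm F}m_jP(jb)=JP(-D/J)+(D-J)P(0)+\sum_{j\in\pm F}m_jP(w_jb).\tag{8}$$

*Proof.* **Step 1: Lagrange polynomials.** Take any nodes in the box $|w_j-j|\le1/(8j^2)$, and let $\ell_j$ be their Lagrange basis polynomials. We claim that $|\ell_j(z)|\le C$ for complex $|z|\le1/2$. By symmetry, assume $j>0$.

The factor of $\ell_j(z)$ belonging to $w_{-j}$ has modulus at most $(j+5/8)/(2j-1/4)\le1$. For $i\in F\setminus\{j\}$, pair the factors belonging to $w_i$ and $w_{-i}$. They satisfy
$$|(z-w_i)(z-w_{-i})|\le i^2+1,$$
$$|(w_j-w_i)(w_j-w_{-i})|\ge\Big(|i^2-j^2|-\frac12\Big)\Big(1-\frac1{7i^2}\Big)^2.$$
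The second bound uses $|w_j\pm i|\ge7/8$ and $|w_j^2-j^2|\le1/2$. Both $\sum_ii^{-2}$ and $\sum_{i\ne j}|i^2-j^2|^{-1}$ are bounded by absolute constants. Therefore
$$|\ell_j(z)|\le C\prod_{i\in F\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2C\,(A!)^2}{(A-j)!\,(A+j)!}\prod_{i\in[A]\setminus F}\Big|1-\frac{j^2}{i^2}\Big|.$$
The ratio of factorials equals $\prod_{i=1}^j(1-j/(A+i))\le e^{-j^2/(2A)}$. The last product is at most $e^{j^2/(2A)}$, because $F$ is dense and $|1-v|\le e^v$ for $v\ge0$. This proves the claim.

**Step 2: localized interpolation.** Let $d\in\{k-1,k\}$ be odd, and put $W(z)=\Phi_d(z/16)^6$. Since $|w_j|\le16d$, (7) gives $|W(w_j)|\le Cj^{-6}$. Also $|W(z)|\ge2^{-6}$ for $|z|\le1/2$.

If $\deg P\le k$, then $\deg(WP')<7k\le2|F|$. Interpolating $WP'$ yields
$$P'(z)=\sum_{j\in\pm F}\phi_j(z;w)P'(w_j),\qquad\phi_j(z;w)=\frac{\ell_j(z)W(w_j)}{W(z)}.\tag{9}$$
We have $|\phi_j|\le Cj^{-6}$ on the disc $|z|\le1/2$. Cauchy's estimate gives $|\partial_z\phi_j|\le Cj^{-6}$ on $[-1/4,1/4]$.

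**Step 3: moving the points.** For $s\in[0,1]$, put
$$\alpha(s)=-\frac{1+s(D/J-1)}b,\qquad\beta(s)=-\frac{1-s}b.$$
Both lie in $[-1/4,0]$, and $|\alpha-\beta|\le D/(Jb)$. Starting from $w_j(0)=j$, solve
$$m_j\dot w_j=\frac{D-J}b\big(\phi_j(\alpha;w)-\phi_j(\beta;w)\big).$$
On the box, this vector field is smooth and
$$|\dot w_j|\le\frac{CD^2}{Jb^2}\cdot\frac{j^{-6}}{m_j}\le\frac{Cc_0}{j^2}.$$
Choose $c_0$ so that $Cc_0\le1/16$. The solution then exists and stays in the box until $s=1$.

By (9), the quantity $JP(\alpha)+(D-J)P(\beta)+\sum_jm_jP(w_j)$ has derivative zero in $s$. Applying this to $z\mapsto P(bz)$ and comparing $s=0$ with $s=1$ gives (8). ∎

### A.2 Proof of Theorems 1 and 2

Call $x\in\mathbb R^n$ *$u$-deceptive* if there is a law $\nu'$, symmetric about zero and with $p$-th absolute moment at most $u$, under which $n$ draws have the same first $k$ power sums as $x$ with probability at least $T^{-1/2}$. The empty sample is deceptive.

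**Lemma 8 (Deceptive Samples Force Regret).** *Let $\nu$ have mean $-\eta<0$, and let $N\le T/2$. Suppose that, with probability at least $1/2$, all prefixes of $N$ draws from $\nu$ are $u$-deceptive. Then every $k$-moment index policy has either*

- *regret at least $\eta N/4$ on $(\delta_{-\eta/2},\nu)$, or*
- *regret at least $\eta\sqrt T/4$ on $(\delta_{-\eta/2},\nu')$, for some symmetric $\nu'$ with $p$-th absolute moment at most $u$.*

*Both instances satisfy Assumption 1 and have gap $\eta/2$.*

*Proof.* The successive indices of arm 1 are deterministic. Let $z$ be their minimum over the pull counts $0,\dots,\lfloor T/2\rfloor$.

Suppose some deceptive sample of length $n\le N$ gives arm 2 an index at most $z$. Under the corresponding $\nu'$, its first $n$ rewards give that index with probability at least $T^{-1/2}$. In that event, arm 2 gets no $(n+1)$-th pull until arm 1 has more than $\lfloor T/2\rfloor$ pulls. So arm 1 is pulled at least $T/2$ times, which gives the second alternative.

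Otherwise, under $\nu$, with probability at least $1/2$ the index of arm 2 exceeds $z$ at all counts up to $N$. Arm 1 then cannot pass the count where its index equals $z$ before arm 2 has $N$ pulls. Since $N\le T/2$, this gives the first alternative. ∎

**Parameters.** Put $L=\log T$. Let $\omega=1$ for Theorem 1 and $\omega=\log(e\Lambda)$ for Theorem 2. In both cases the target rate is $G=r(\Lambda/\omega)^{q/2}\le L^{q/2}$. Set
$$J=\Big\lfloor\frac L{100\,\omega}\Big\rfloor,\qquad\rho=\begin{cases}J&\text{for Theorem 1},\\ r&\text{for Theorem 2}.\end{cases}$$
Rescaling rewards preserves both $R_T/H_u$ and the class of policies. It therefore suffices to prove Theorem 2 for $u=120$.

If $J<r$, then $\Lambda/\omega<200$, so $G\le C_\epsilon L$. Take $\nu=\delta_{-1}$ and $N=\lfloor L/2\rfloor$. Every prefix is $1$-deceptive, with $\nu'$ uniform on $\{-1,1\}$. Lemma 8 proves both theorems in this case.

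Assume from now on that $J\ge r$. Then $r=k^{1+p}$ and $k\le\sqrt L$. Define $\Theta=r(J/r)^{q/2}$, so that
$$c_\epsilon G\le\Theta\le L^{q/2},\qquad\Theta\ge J,\qquad\Theta^\epsilon=r^{p/2-1}J^{p/2}.\tag{10}$$

**Base instance.** Fix an absolute $C_1\ge80$ with $400/C_1^2\le c_0$. Consider the integers $h\ge0$ for which $\theta_h=2^{-h}\Theta$ is at least $J/20$. For these $h$ and $j\in[A]$, put
$$b_h=\frac{C_1\theta_h}{\sqrt{Jr}}\ge4,\qquad\kappa_{h,j}=100(h+1)\Big(m_j+\frac Aj\Big).$$
Define
$$\nu=\eta\,\delta_{-1}+\sum_h\sum_{j\in[A]}\frac{\eta\,\kappa_{h,j}}{\theta_h}\big(\delta_{jb_h}+\delta_{-jb_h}\big)+(\text{remaining mass})\,\delta_0.$$
We call the values $\pm jb_h$ *outliers*. We have
$$\sum_{j\in[A]}(m_j+A/j)j^p\le2r+2A^{1+p}\le Cr,$$
and (10) gives $rb_h^p/\theta_h=C_1^p2^{-h\epsilon}$. The $p$-th absolute moment of $\nu$ is thus at most
$$\eta\Big(1+C\sum_{h\ge0}(h+1)2^{-h\epsilon}\Big).$$
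Choose $\eta>0$, depending only on $\epsilon$, to make this at most $1$. All nonzero atoms have modulus at least $1$, so the remaining mass is non-negative. The mean of $\nu$ is $-\eta$.

Put $N=\lfloor\Theta/\eta\rfloor$, which is at most $T/2$ for large $T$. The number $V$ of atoms of $\nu$ is $O(\sqrt L\log L)$, and $\log(N+1)=O(\log L)$. Here and below, asymptotic bounds hold for fixed $\epsilon$, uniformly in $k$.

**Typical samples.** For a multiset containing $n_v$ copies of each $v$, let
$$\chi=\sum_{v>0}\frac{(n_v-n_{-v})^2}{n_v+n_{-v}},$$
omitting empty terms. This is at most the size of the multiset. By Cauchy–Schwarz, it is subadditive under unions.

For an i.i.d. sequence from $\nu$, the following three events hold together with probability at least $1/2$.

*(E1) Every prefix, of length $n$, contains at most $10\eta n$ copies of $-1$ and satisfies $\sum_j|X_j|^p\le10n$.* Each requirement fails with probability at most $1/10$, by Doob's inequality for the reverse martingale of averages.

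*(E2) The outliers in every prefix of length at most $N$ have $\chi\le2V\log(20VN)=o(L)$.* Given their moduli, the outliers have independent fair signs. By Hoeffding's inequality, each term of $\chi$ exceeds $2\log(20VN)$ with probability at most $1/(10VN)$. So this event fails with probability at most $1/10$.

*(E3) For every $h$, the set $F_h$ is dense. Here $j\in F_h$ if both $jb_h$ and $-jb_h$ occur at least $2m_j$ times in the first $\lceil\theta_h/\eta\rceil$ draws.* Each of these counts is binomial with mean at least $\kappa_{h,j}\ge4m_j$. Chernoff's bound gives
$$\mathbb P(j\notin F_h)\le2e^{-\kappa_{h,j}/8}\le\frac{128}{\kappa_{h,j}^2}\le\frac{128j^2}{10^4(h+1)^2A^2}.$$
By Markov's inequality, $F_h$ fails to be dense with probability at most $0.0256/(h+1)^2$. These probabilities sum to less than $1/10$.

**Alternative instances.** We show that, on these events, every prefix $x$ of length $1\le n\le N$ is $(120\rho/r)$-deceptive.

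We use the method of types (Cover and Thomas, 2006, Section 11.1). If $y\in\mathbb R^n$ has $V'$ distinct values and empirical law $\hat y$, then $n$ draws from $\nu'$ form a permutation of $y$ with probability at least
$$(n+1)^{-V'}\exp\big(-n\,\mathrm{KL}(\hat y\|\nu')\big).\tag{11}$$
Below, $V'\le V+2A+2$, so the first factor is $e^{-o(L)}$. Also, let $\sigma$ be the counting measure of a multiset and $\bar\sigma$ its symmetrization about zero. The inequality $\log v\le v-1$ gives
$$\sum_v\sigma(v)\log\frac{\sigma(v)}{\bar\sigma(v)}\le\chi.\tag{12}$$

Let $D$ be the number of copies of $-1$ in $x$. If $D\le J$, take $y=x$ and let $\nu'$ be its symmetrized empirical law. Its $p$-th absolute moment is at most $10$. By (E2) and (12), $n\,\mathrm{KL}(\hat y\|\nu')\le J+o(L)$. So (11) is at least $T^{-1/2}$ for large $T$.

If $D>J$, then (E1) gives $\eta n>J/10$. Hence one of our scales satisfies $\theta_h\le\eta n<2\theta_h$. Since $D\le20\theta_h$,
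$$\frac D{Jb_h}\le\frac{20}{C_1}\le\frac14,\qquad\frac{D^2}{Jb_h^2}\le\frac{400r}{C_1^2}\le c_0r.$$
Apply Lemma 7 with $F_h$ and $b_h$. By (E3), the points on the left of (8) occur in $x$. Replacing them by those on the right gives $y\in\mathbb R^n$ with the same first $k$ power sums.

Let $\sigma$ count the points of $y$ other than the $J$ new copies of $-D/J$. Define the symmetric law
$$\nu'=\frac1n\Big(\bar\sigma+\frac\rho2\big(\delta_{D/J}+\delta_{-D/J}\big)+(J-\rho)\delta_0\Big).$$
Each moved outlier grows in modulus by a factor at most $9/8$. By (E1) and (10),
$$\mathbb E_{\nu'}|X|^p\le20+\frac\rho n\Big(\frac{10\eta n}J\Big)^p\le20+\frac{100\rho\,\Theta^\epsilon}{J^p}\le\frac{120\rho}r.$$

Removing the $m_j$ opposite pairs at most doubles $\chi$ for the outliers, since the numerators are unchanged and at least half of each denominator remains. The moved outliers number at most $2\sum_{j\in[A]}m_j\le18r\le18J$. The log-sum inequality and (12) now give
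$$n\,\mathrm{KL}(\hat y\|\nu')\le o(L)+18J+J\log\frac{2J}\rho\le o(L)+19J\omega\le o(L)+0.19L.$$
Again, (11) is at least $T^{-1/2}$ for large $T$.

**Conclusion.** Apply Lemma 8. In its first alternative, $R_T\ge\Theta/8\ge c_\epsilon G$. The instance satisfies (2) with $u=120$, and $H_{120}=(240/\eta)^{1/\epsilon}$ depends only on $\epsilon$.

In its second alternative, $R_T\ge\eta\sqrt T/4$. The instance satisfies (2) with $u=120\rho/r$, which equals $120$ for Theorem 2 and is at most $120L$ for Theorem 1. Thus $GH_u$ is polylogarithmic in $T$, and $R_T\ge GH_u$ for large $T$. ∎

### A.3 Proof of Theorem 4

**Step 1: splitting the law.** Put $Y=-X$, $m=\mathbb EY$ and $f(M)=\mathbb E[Y\mathbb 1_{\{|Y|\le M\}}]$. Truncated non-positivity says that $f\le m$. The running supremum $f^*$ of $f$ is right-continuous and increases from $0$ to $m$. Moreover,
$$f^*(M')-f^*(M)\le\mathbb E[Y\mathbb 1_{\{M<Y\le M'\}}]\qquad(0\le M<M').$$
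Hence $df^*(y)=\psi(y)\,y\,\mathbb P(Y\in dy)$ on $(0,\infty)$, for some $0\le\psi\le1$.

Mark each positive $Y_j$ independently with probability $\psi(Y_j)$. Let $Z_j=Y_j$ if it is marked and $Z_j=0$ otherwise, and put $\xi_j=Y_j-Z_j$. Then $\mathbb EZ_j=m$ and
$$\mathbb E[\xi_j\mathbb 1_{\{|\xi_j|\le M\}}]=f(M)-f^*(M)\le0\qquad\forall M\ge0.\tag{13}$$
Given $Z=(Z_1,\dots,Z_n)$, the $\xi_j$ are independent. Their truncated means remain non-positive, because $\xi_j=0$ whenever $Z_j>0$.

Since $e^v/\cosh v=1+\tanh v$, for every $\lambda\ge0$ we have
$$\prod_j\frac{e^{\lambda(Y_j-m)}}{\cosh(\lambda Y_j)}\le\underbrace{\prod_j(1+\tanh\lambda\xi_j)}_{W_1(\lambda)}\ \underbrace{\prod_j\frac{1+\lambda Z_j}{1+\lambda m}}_{W_2(\lambda)}.\tag{14}$$
Write $W_l^*=\sup_{\lambda\ge0}W_l(\lambda)$.

**Step 2: two maximal inequalities.** Ming et al. (2026, Theorem 3.3) prove that independent non-negative $E_j$ with means at most $1$ satisfy
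$$\mathbb P\Big(\sup_{a\in[0,1]}\prod_j(1-a+aE_j)\ge t\Big)\le\frac1t.$$
Taking $E_j=Z_j/m$ gives $\mathbb P(W_2^*>t)\le1/t$. If $m=0$, then $W_2\equiv1$ and the same bound holds.

For $W_1$, we adapt their stopping argument. Condition on $Z$, fix $t>1$, and let $\tau=\inf\{\lambda:W_1(\lambda)\ge t\}$. Since $|W_1'|\le2^n\sum_j|\xi_j|$, Fubini's theorem gives
$$\mathbb EW_1(\tau\wedge\lambda_0)=1+\int_0^{\lambda_0}\sum_j\mathbb E\Big[\frac{\xi_j\,\mathbb 1_{\{\tau>\lambda\}}}{\cosh^2(\lambda\xi_j)}\prod_{l\ne j}(1+\tanh\lambda\xi_l)\Big]d\lambda.$$
With the other variables fixed, the indicator is a non-increasing function $g(\xi_j)$. Thus $\xi_jg(\xi_j)\le\xi_jg(0)$. For $\lambda>0$, the function $\cosh^{-2}(\lambda\xi)$ is a mixture of indicators $\mathbb 1_{\{|\xi|\le M\}}$. By (13), every summand is non-positive. Letting $\lambda_0\to\infty$ gives $\mathbb P(W_1^*>t\mid Z)\le1/t$.

**Step 3: combining them.** We obtain
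$$\mathbb P(W_1^*W_2^*>e^L)\le\mathbb E\min\{1,e^{-L}W_2^*\}\le\int_0^1\min\{1,e^{-L}/s\}\,ds=(1+L)e^{-L}.$$
Outside this event, take logarithms in (14) and put $M=1/\lambda$. ∎

### A.4 Proof of Theorem 5

If $x=0$ or $k\le5$, use (5) and $\|x\|_2\le\|x\|_p$, noting that $r\le125$ when $k\le5$. Otherwise, let $d$ be the largest odd integer at most $k/6$, so that $d\ge k/18$. Put
$$r'=\min\{r,d^{1+p}\}\ge r/18^3,\qquad b=\|x\|_p\,(r')^{-1/p}.$$
For $s\ge b$, at most $r'/d^p\le d$ observations have $|x_j|>ds$. Define
$$Q_s(z)=\Phi_d(z/s)\prod_{j:|x_j|>ds}\Big(1-\frac{z^2}{x_j^2}\Big),\qquad P_s(z)=(1-Q_s(z))^2+\frac{z^2}{s^2}Q_s(z)^2.$$
Then $\deg P_s\le6d\le k$. We claim that
$$P_s(z)\ge\frac{z^2}{z^2+s^2}\quad\forall z\in\mathbb R,\qquad P_s(x_j)\le5\min\{x_j^2/s^2,1\}\quad\forall j.\tag{15}$$
The first inequality follows by minimizing $(1-v)^2+(z/s)^2v^2$ over $v$.

For the second, $P_s(x_j)=1$ if $|x_j|>ds$. On $|z|\le ds$, (7) gives $|Q_s(z)|\le\min\{1,s/|z|\}$. On $|z|\le s$, every quadratic factor of $Q_s$ lies in $[0,1]$, so
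$$0\le1-Q_s(z)\le\frac{z^2}{s^2}\Big(\frac12+\frac d{d^2}\Big)\le\frac{2z^2}{s^2}.$$
Thus, on $|z|\le ds$, the two terms of $P_s$ are at most $4\min\{z^2/s^2,1\}$ and $\min\{z^2/s^2,1\}$. This proves (15).

Now put $t=\sqrt{L/r'}\ge1$, $M=b/t$ and $P=t\int_b^\infty P_s\,ds$. The coefficients of $P_s$ are locally bounded and are $O(s^{-2})$ as $s\to\infty$. So $P$ is a polynomial of degree at most $k$.

The function $v^{-2}\log\cosh v$ decreases in $|v|$, and $\log\cosh v\le|v|\arctan|v|$. Hence
$$M\log\cosh\frac zM\le tb\log\cosh\frac zb\le t|z|\arctan\frac{|z|}b=t\int_b^\infty\frac{z^2\,ds}{z^2+s^2}\le P(z).$$
Therefore $(M,P)$ is feasible in (4). Finally,
$$\int_b^\infty\min\{z^2/s^2,1\}\,ds\le2b\min\{z^2/b^2,|z|/b\}\le2b\,|z/b|^p.$$
Together with (15), this gives
$$B_k(x;L)\le\frac{Lb}t+10tbr'=11\,(r')^{1/q}\sqrt{L/r'}\;\|x\|_p.$$
Replacing $r'$ by $r$ changes only the absolute constant. ∎

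### A.5 Proof of Theorems 3 and 6

The indices of a suboptimal arm need not concentrate exponentially. We only need the first time they fall below the optimal mean $\mu^*$, which Wald's identity controls.

**Lemma 9 (From Bonuses to Pull Counts).** *Assume (2), and consider the index $(S_1(x)+\beta(x))/n$, equal to $+\infty$ at $n=0$. Suppose that*
$$\beta(x)\le a_1\|x\|_p+a_2(un)^{1/p}$$
*for some $a_1,a_2\ge0$. Suppose also that, with probability at least $1-2/T$, a fixed optimal arm has index at least $\mu^*$ at all counts up to $T$. Then every suboptimal arm satisfies*
$$\mathbb EN_i\le3(a_1+a_2+2)^q\,u^{1/\epsilon}\Delta_i^{-q}.$$

*Proof.* Let $X_1,X_2,\dots$ be the rewards of arm $i$. Let $\tau$ be the first count at which its index is below $\mu^*$, capped at $T$. Then $\mathbb EN_i\le\mathbb E\tau+2$.

The index at count $\tau-1$ is at least $\mu^*$, and $\mu^*\le u^{1/p}$. So, including when $\tau=1$,
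$$\tau\mu^*-\sum_{j\le\tau}X_j\le u^{1/p}+(a_1+1)\Big(\sum_{j\le\tau}|X_j|^p\Big)^{1/p}+a_2(u\tau)^{1/p}.$$
Wald's identity for both sums and Jensen's inequality give
$$\Delta_i\,\mathbb E\tau\le(a_1+a_2+2)(u\,\mathbb E\tau)^{1/p}.$$
Solve for $\mathbb E\tau$. The additive $2$ is absorbed because $\Delta_i\le2u^{1/p}$ implies $1\le2^qu^{1/\epsilon}\Delta_i^{-q}$. ∎

*Proof of Theorem 3.* By Theorem 4 and a union bound, optimism fails with probability at most $T(1+3\log T)T^{-3}\le2/T$. By Theorem 5, Lemma 9 applies with $a_1=Cr^{1/q}\Lambda^{1/2}$ and $a_2=0$. Hence
$$\mathbb EN_i\le C^q\,G_{\rm ada}\,u^{1/\epsilon}\Delta_i^{-q}.$$
Multiplying by $\Delta_i$ and summing proves the first bound. The same inequality gives $\Delta_i\,\mathbb EN_i\le C\,G_{\rm ada}^{1/q}(u\,\mathbb EN_i)^{1/p}$, and Hölder's inequality proves the second. ∎

*Proof of Theorem 6.* Fix $n$ and consider $n$ rewards of an optimal arm. Write $M=M_n$ and $X_j'=X_j\mathbb 1_{\{|X_j|\le M\}}$. Note that $un/M^p=L\Lambda^{-\gamma}\le L$.

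Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb Ee^{-X_1'/M}\le1-\frac{\mu^*}M+\mathbb E\min\Big\{\frac{|X_1|}M,\frac{X_1^2}{M^2}\Big\}\le\exp\Big(-\frac{\mu^*}M+\frac u{M^p}\Big).$$
Therefore $n\mu^*-\sum_jX_j'\le2LM$, except with probability $e^{-L}$.

The number of $j$ with $|X_j|>M$ is binomial with mean at most $L\Lambda^{-\gamma}$. Apply Chernoff's bound with exponent $\theta=\log(1+\Lambda^\gamma)\ge\frac\gamma2\log(e\Lambda)$. This number exceeds $L'$ with probability at most $e^{L-\theta L'}\le e^{-L}$. When it is at most $L'$, the inequality $|v|\le1+\log\cosh v$ gives
$$\sum_{j:|X_j|>M}|X_j|\le B_k(X;L').$$
Thus (6) is at least $\mu^*$ for all $n\le T$, except with probability $2Te^{-L}\le2/T$.

Since $\log(e\Lambda)\le\Lambda$, we have $L'\ge r$. By Theorem 5, Lemma 9 applies with
$$a_1\le C_\epsilon\,r^{1/q}\Big(\frac\Lambda{\log(e\Lambda)}\Big)^{1/2},\qquad a_2=2(3r)^{1/q}\Lambda^{1/q+\gamma/p}.$$
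For $\epsilon<1$, we have $1/q+\gamma/p=3/4-1/(2p)<1/2$. Hence $a_1+a_2+2\le C_\epsilon G_{\rm kn}^{1/q}$, and Lemma 9 gives the result. ∎
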